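# A Short Proof of the NeuralBO Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralBO, due to Phan-Trong, Tran-The and Gupta, optimizes a black-box function by Thompson sampling around a wide ReLU network. Their main theorem bounds its cumulative regret by $\widetilde O(\sqrt{T\gamma_T})$ when the noise is independent of the queries. We give a short proof that relies only on textbook inequalities. It replaces the network by exact kernel regression and compares each round, deterministically, with the best optimistic round so far. It needs no saturated sets, no discretization of the objective, no eigenvalue assumption and no imported theory of over-parameterized networks. We also settle some ambiguities in the printed statement.

## 1. Introduction

Bayesian optimization maximizes an expensive function by fitting a surrogate to past evaluations and letting its uncertainty guide the next query. The usual surrogate is a Gaussian process. NeuralBO [1] uses a neural network instead, and measures uncertainty through the network's gradient at initialization. Theorem 1 of [1] bounds its regret in terms of the information gain $\gamma_T$ of the neural tangent kernel (NTK).

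The proof in [1] has many parts. It discretizes the domain, splits each grid into saturated and unsaturated points, bounds the conditional expected regret, and applies a martingale inequality to the regret. It also represents the objective in the finite network's features, which requires an eigenvalue assumption. Its network estimates are adapted from long arguments elsewhere.

We base the proof on one observation: a point queried in an optimistic round is nearly optimal, and every later query has to beat it in that later round's sample. Our contributions are:

- A proof of the regret bound from this comparison and a count of the optimistic rounds (Section 6).
- Direct proofs of the network estimates, uniformly over the continuous domain (Appendix A).
- A precise statement of the theorem, without the eigenvalue assumption. The remarks in Section 5 compare it with the printed one.

## 2. Related Works

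### 2.1 Thompson Sampling

The saturated-set method comes from Agrawal and Goyal [2]. It underlies the kernel analyses [3, 5] and the neural analyses [1, 4].

Two earlier arguments are closest to ours. Abeille and Lazaric [6, Section 4] sketch, for linear bandits, a comparison of each round with the latest optimistic round, which leads to the waiting times between such rounds. Wang, Zheng, Wang and Ng [7] bound noiseless simple regret by counting optimistic rounds and selecting the one with the smallest variance. They treat continuous domains by chaining. We combine the comparison of [6] with the selection of [7], so that cumulative regret also depends only on the count.

Our confidence bound is that of Vakili et al. [8].

### 2.2 Wide Neural Networks

The NTK and its layerwise recursion are due to Jacot et al. [11]. Uniform convergence to it is known [15, 16], and we claim no novelty for that fact. Our proof counts activation changes as in [12, 13] and uses the Hanson–Wright inequality as in [17]. The comparison of gradient descent with ridge regression follows [14].

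## 3. Preliminaries

### 3.1 Problem Setting

Let $\mathcal D$ be a compact subset of $\{x\in\mathbb R^d: a\le\|x\|\le b\}$, where $0<a\le b$. In round $t$ we query $x_t\in\mathcal D$ and observe $y_t=f(x_t)+\epsilon_t$. For a maximizer $x^*$ of $f$, put $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

The network has depth $L\ge2$. The letters $C,c$ denote positive absolute constants. The letter $A$ and the constants in $O(\cdot)$ depend only on $d$ and $L$. All may change from line to line. Matrix norms are operator norms.

### 3.2 RKHS with Neural Tangent Kernel

For unit vectors $x,x'$, set $\Sigma^{(1)}=H^{(1)}=\langle x,x'\rangle$, $\vartheta_l=\arccos\Sigma^{(l)}$, and

$$\Sigma^{(l+1)}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad H^{(l+1)}=\Sigma^{(l+1)}+\Big(1-\frac{\vartheta_l}{\pi}\Big)H^{(l)}.\tag{1}$$

This is Definition 1 of [1] in closed form. Indeed, standard Gaussians $u,v$ with correlation $\cos\vartheta_l$ satisfy $2\mathbb E[u_+v_+]=\Sigma^{(l+1)}$ and $2\mathbb P(u>0,v>0)=1-\vartheta_l/\pi$ [18].

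Let $k_0=\Sigma^{(L)}$ and $k_1=(H^{(L)}+\Sigma^{(L)})/2$, extended by positive homogeneity in each argument. These are the tangent kernels for a zero and a Gaussian output layer, respectively. Fix $q\in\{0,1\}$, write $k=k_q$, and let $\|\cdot\|_k$ be its RKHS norm.

Since $\sin\vartheta\ge\vartheta\cos\vartheta$ on $[0,\pi]$, the angles $\vartheta_l$ do not increase. Induction gives $l-H^{(l)}\le l^2\vartheta_1$. Hence, for unit vectors,

$$\|k(\cdot,x)-k(\cdot,x')\|_k^2\le2L^2\vartheta_1\le\pi L^2\|x-x'\|.\tag{2}$$

We assume $\|f\|_k\le B$ with $B>0$, and $k(x,x)\le L$ on $\mathcal D$. The latter holds whenever $b\le1$, and is weaker than the normalization $k(x,x)\le1$ used in [1, Appendix A]. It implies $\|x\|\le\sqrt L$ and $|f(x)|\le B\sqrt L$ on $\mathcal D$.

### 3.3 Maximum Information Gain

Let $\lambda=1+1/T$ and $K_t=[k(x_i,x_j)]_{i,j\le t}$. Define $\gamma_T$ as the maximum of $\frac12\log\det(I+K_T/\lambda)$ over $\mathcal D^T$. If the queries are distinct, as Assumption 1 of [1] requires, the maximum may be restricted to distinct points.

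Put $\mathbf k_t(x)=(k(x_i,x))_{i<t}$ and $w_t(x)=(K_{t-1}+\lambda I)^{-1}\mathbf k_t(x)$. Kernel regression has mean $\mu_t(x)=w_t(x)^\top(y_i)_{i<t}$ and variance

$$s_t(x)^2=k(x,x)-\mathbf k_t(x)^\top w_t(x)=\min_w\Big\{\Big\|k(\cdot,x)-\sum_{i<t}w_ik(\cdot,x_i)\Big\|_k^2+\lambda\|w\|^2\Big\}.\tag{3}$$

The minimum is attained at $w_t(x)$. In particular, $s_t(x)\le\sqrt L$, and $s_t(x)$ does not increase with $t$.

Schur complements give $\det(I+K_T/\lambda)=\prod_t(1+s_t(x_t)^2/\lambda)$, as in [19]. For $s^2\le L$, concavity gives $\log(1+s^2/\lambda)\ge(s^2/L)\log(1+L/2)\ge s^2\log L/(2L)$. Therefore

$$\sum_{t\le T}s_t(x_t)^2\le\frac{4L\gamma_T}{\log L}.\tag{4}$$

## 4. The NeuralBO Algorithm

The network has width $m$ and parameters $\theta=(W_1,\dots,W_L)\in\mathbb R^p$. Its layers are $h_0=x$, $z_l=W_lh_{l-1}$ and $h_l=(z_l)_+$, with $z_L$ a scalar. We take the derivative of the ReLU at $0$ to be $0$.

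The entries of the initial parameter $\theta_0$ are independent. They are $\mathcal N(0,2/m)$ in the hidden layers and $\mathcal N(0,q/m)$ in $W_L$. Put

$$h(x;\theta)=\sqrt m\,\big(z_L(x;\theta)-z_L(x;\theta_0)\big),\qquad\varphi(x;\theta)=\nabla_\theta z_L(x;\theta),\qquad\varphi(x)=\varphi(x;\theta_0).$$

For $q=0$ the subtracted term vanishes, and this is the network and initialization of [1]. Round $t$ has three steps.

1. Set $U=\lambda I+\sum_{i<t}\varphi(x_i)\varphi(x_i)^\top$ and $\sigma_t(x)^2=\lambda\varphi(x)^\top U^{-1}\varphi(x)$.

2. Draw a fresh $\xi_t\sim\mathcal N(0,I_p)$ and form the sample
$$\widetilde f_t(x)=h(x;\theta_{t-1})+\nu\sigma_t(x)Z_t(x),\qquad Z_t(x)=\langle\psi_t(x),\xi_t\rangle.$$
Here $\psi_t(x)$ is the unit vector along $U^{-1/2}\varphi(x)$, or a fixed unit vector if $\varphi(x)=0$. Query a maximizer $x_t$ of $\widetilde f_t$ over $\mathcal D$.

3. Obtain $\theta_t$ from $\theta_0$ by $J$ gradient steps of size $\eta$ on
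$$\tfrac12\sum_{i\le t}(h(x_i;\theta)-y_i)^2+\tfrac12m\lambda\|\theta-\theta_0\|^2.$$

**Discussion.** Only the marginals of $\widetilde f_t$ are specified in [1]. Step 2 gives them the usual joint posterior law. Since a maximum need not be attained, we allow any measurable choice with $\widetilde f_t(x_t)\ge\sup_{\mathcal D}\widetilde f_t-\nu/\sqrt T$. We write $\mathcal F_t$ for the history through round $t$, including $\theta_0$.

## 5. Regret Analysis

We keep Assumption 2 of [1] and drop its Assumption 1.

**Assumption N.** The noises $\epsilon_1,\dots,\epsilon_T$ are i.i.d., $R$-sub-Gaussian, and independent of $(x_1,\dots,x_T)$.

**Theorem 1.** *In the setting above, let Assumption N hold, let $0<\alpha\le0.99$, and put $\kappa=\log(1/\alpha)$. Take*

$$\nu=\sqrt2B+R\sqrt{2\kappa/\lambda},\qquad\eta=(m\lambda+mLT)^{-1},$$

*and any nonnegative integer $J\ge(1+LT/\lambda)(1+\log(T^3L\kappa/\lambda))$. There is $A_0=A_0(d,L)$ such that, if*

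$$m\ge A_0\big[(1+B+R)(1+\kappa)T\big]^{30},\tag{5}$$

*then with probability at least $1-\alpha$,*

$$R_T\le Cc_T\nu\sqrt{LT(\gamma_T+1)}+CB\sqrt{LT\kappa},\qquad c_T=\sqrt{4\log T+2d\log(2T^2)}.\tag{6}$$

**Remark 1 (the printed bound).** Since $B\le\nu$ and $\lambda B/\log(B+1)\ge1$, inequality (6) implies the bound of [1],

$$\begin{aligned}R_T\le{}&C_1(1+c_T)\nu\sqrt L\sqrt{\frac{\lambda BT}{\log(B+1)}(2\gamma_T+1)}+\big(4+C_2(1+c_T)\nu L\big)\sqrt{2\kappa T}\\&+\frac{(2B+1)\pi^2}{6}+\frac{b(a^2+b^2)}{a^3}.\end{aligned}$$

There, $c_T$ is defined through a grid with $(b-a)BC_{\rm lip}T^2$ points per axis in place of our $2T^2$. That count degenerates in some cases, such as $a=b$. Whenever it is at least $T\ge2$, our $c_T$ is at most $\sqrt3$ times theirs.

As in the printed theorem, the width is polynomial in $T$ and $\kappa$ for fixed $d,L,B,R$. We do not claim that $A_0$ is polynomial in $L$.

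**Remark 2 (the kernel and the range of $\alpha$).** The kernel is described in [1] both as the limit of the network's tangent kernel, which is $k_0$ for its initialization, and by the formula for $k_1$. Theorem 1 covers each kernel with its own initialization. If $q=0$ is paired with $k_1$, the printed bound is vacuous for $d\ge2$, because $k_1$ has a cusp on the diagonal and so $C_{\rm lip}=\infty$. The finite bound (6) is false for that pairing.

The printed range is $\alpha\in(0,1)$. Our $0.99$ can be replaced by any fixed number below $1$, changing only the constants. Some cutoff is necessary, since the formula for $J$ becomes negative as $\alpha\to1$. Appendix B gives a counterexample for each of these two points.

**Remark 3 (the noise).** Assumption N is very restrictive, because later queries are computed from earlier observations. It does hold for noiseless evaluations. We use its independence only in Lemma 4.

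Suppose instead that each $\epsilon_t$ is $R$-sub-Gaussian conditionally on everything preceding it. Then [9, Theorem 3.11] gives, with probability at least $1-\alpha'$ and for all $t\le T$ and $x$,

$$|\mu_t(x)-f(x)|\le\Big(B+R\sqrt{2(\gamma_T+\log(1/\alpha'))/\lambda}\Big)s_t(x).$$

Taking $\alpha'=\alpha^{u^2}$ proves Lemma 4, and hence (6), with $\nu=\sqrt2B+R\sqrt{2(\gamma_T+\kappa)/\lambda}$. The rate is then $\widetilde O(\gamma_T\sqrt T)$. We do not claim the faster rate for such noise. For general kernels and adaptive designs, the factor $\sqrt{\gamma_T}$ in the confidence width is unavoidable [10].

## 6. Proof of the Main Theorem

All lemmas assume the hypotheses of Theorem 1. The first three concern the network and are proved in Appendix A.

**Lemma 1.** *There is an event $\mathcal E$, determined by $\theta_0$, of probability at least $1-Ae^{-m^{1/20}/A}\ge1-\alpha/8$, on which*

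$$|\langle\varphi(x),\varphi(x')\rangle-k(x,x')|\le\delta,\qquad\|\varphi(x;\theta)-\varphi(x)\|\le\delta,\qquad\delta=Am^{-1/10},$$

*whenever $\|x\|,\|x'\|\le\sqrt L$ and $\|\theta-\theta_0\|\le m^{-2/5}$.*

**Lemma 2.** *Let $Y=B\sqrt L+R\sqrt{2\log(16T/\alpha)}$. On $\mathcal E$, if $|y_i|\le Y$ for all $i<t$, then for all $x\in\mathcal D$,*

$$|h(x;\theta_{t-1})-\mu_t(x)|\le CY/\sqrt{LT},\qquad|\sigma_t(x)-s_t(x)|\le1/\sqrt T.$$

**Lemma 3.** *On $\mathcal E$, we have $\mathbb P(\sup_{\mathcal D}|Z_t|>\zeta\mid\mathcal F_{t-1})\le1/T$, where $\zeta=Cc_T\sqrt{\log L}$.*

The next lemma controls the error of kernel regression.

**Lemma 4.** *Fix $t\le T$ and $u\ge1$. If $x=x^*$, or $x=x_i$ for a fixed $i\le T$, then*

$$\mathbb P\big(|\mu_t(x)-f(x)|>u\nu s_t(x)\big)\le2\alpha^{u^2}.$$

*Proof.* With $w=w_t(x)$,

$$\mu_t(x)-f(x)=\Big\langle f,\sum_{j<t}w_jk(\cdot,x_j)-k(\cdot,x)\Big\rangle_k+\sum_{j<t}w_j\epsilon_j.$$

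By (3), the first term has absolute value at most $Bs_t(x)$, and $\|w\|\le s_t(x)/\sqrt\lambda$. Given the queries, the second term is therefore sub-Gaussian with parameter $Rs_t(x)/\sqrt\lambda$. Its absolute value exceeds $uR\sqrt{2\kappa/\lambda}\,s_t(x)$ with probability at most $2e^{-u^2\kappa}$. ∎

We use a standard bound to count rounds. Given events $E_t\in\mathcal F_t$, let $N_t=\sum_{i\le t}\mathbf 1_{E_i}$ and $P_t=\sum_{i\le t}\mathbb P(E_i\mid\mathcal F_{i-1})$. Both processes $\exp(\pm N_t-(e^{\pm1}-1)P_t)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each of

$$N_t\le2P_t+\log(8/\alpha),\qquad N_t\ge P_t/2-\log(8/\alpha)\tag{7}$$

holds simultaneously for all $t$ with probability at least $1-\alpha/8$.

Call round $t$ *optimistic* if $\mu_t(x^*)+\nu s_t(x^*)Z_t(x^*)\ge f(x^*)$. The prescribed $\nu$ is too small for a union bound over all rounds, so we ask only that $\mu_t(x^*)$ be accurate in half of them.

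**Lemma 5.** *With probability at least $1-\alpha/4$, for every $t\le T$, at least $ct^{3/2}/\sqrt T-\log(8/\alpha)$ of the first $t$ rounds are optimistic.*

*Proof.* Call round $i$ *$u$-accurate* if $|\mu_i(x^*)-f(x^*)|\le u\nu s_i(x^*)$. Given $\mathcal F_{i-1}$, such a round is optimistic with probability at least $\mathbb P(\mathcal N(0,1)\ge u)\ge ce^{-u^2}$.

For $j\ge0$, put $t_j=\lceil T/4^j\rceil$ and $u_j^2=u_0^2+j\log2$. By Lemma 4 and Markov's inequality, at least half of the first $t_j$ rounds are $u_j$-accurate, except with probability $4\alpha^{u_j^2}$. These probabilities sum to $4\alpha^{u_0^2}/(1-\alpha^{\log2})$. Since $\alpha\le0.99$, this is at most $\alpha/8$ for a large absolute constant $u_0$.

Given $t$, take the least $j$ with $T/4^j\le t$, so that $t/4\le T/4^j\le t_j\le t$. For the events "round $i$ is optimistic" we get

$$P_t\ge(t_j/2)\,ce^{-u_0^2}2^{-j}\ge ct^{3/2}/\sqrt T.$$

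Now apply (7). ∎

**Proof of Theorem 1.** Every round has $r_t\le2B\sqrt L$, so we may assume $\kappa\le T$. Note also that $\kappa\ge0.01$.

*The good event.* Call round $t$ *regular* if $\sup_{\mathcal D}|Z_t|\le\zeta$. With probability at least $1-\alpha$, the conclusions of Lemmas 1 and 5 hold together with the following statements, each of which adds at most $\alpha/8$ to the failure probability.

- We have $\max_i|y_i|\le Y\le C\sqrt L\,c_T\nu$, by the sub-Gaussian tail bound.
- We have $|\mu_t(x_i)-f(x_i)|\le Cc_T\nu s_t(x_i)$ for all $i\le t\le T$, by Lemma 4 with $u=Cc_T$ and a union bound.
- At most $C\kappa$ rounds are irregular, by Lemma 3 and (7).

The rest of the proof is deterministic. Put

$$\beta=Cc_T\nu\sqrt{\log L},\qquad\beta_t(x)=\beta\big(s_t(x)+T^{-1/2}\big).$$

In a regular round, Lemma 2 shows that $\widetilde f_t$ is uniformly within $(Cc_T+\zeta)\nu/\sqrt T$ of $\mu_t+\nu s_tZ_t$. Choosing the constant in $\beta$ large enough, we have $\beta\ge\nu$, and every regular round $t$ satisfies

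$$|\widetilde f_t(x_i)-f(x_i)|\le\beta_t(x_i)\quad\text{for all }i\le t.\tag{8}$$

If the round is also optimistic, then $\widetilde f_t(x^*)\ge f(x^*)-\beta/\sqrt T$.

*The comparison.* Let round $i$ be regular and optimistic, and let round $t\ge i$ be regular. The selection rule, (8) and $\beta/\sqrt T\le\beta_t\le\beta_i$ give

$$f(x^*)\le\widetilde f_i(x_i)+2\beta/\sqrt T\le f(x_i)+3\beta_i(x_i),$$

$$f(x_i)\le\widetilde f_t(x_i)+\beta_i(x_i)\le\widetilde f_t(x_t)+2\beta_i(x_i)\le f(x_t)+\beta_t(x_t)+2\beta_i(x_i).$$

Thus $r_t\le\beta_t(x_t)+5\beta_i(x_i)$.

Let $S^2=\sum_{t\le T}\beta_t(x_t)^2$, and let $n_t$ count the regular optimistic rounds up to $t$. If $n_t>0$, one of them has $\beta_i(x_i)\le S/\sqrt{n_t}$. For regular $t$ we conclude that

$$r_t\le\beta_t(x_t)+5S/\sqrt{n_t}.\tag{9}$$

*The sum.* We know that $n_t\ge ct^{3/2}/\sqrt T-C\kappa$. If $t\ge C_0\sqrt{T\kappa}$, then $t^{3/2}/\sqrt T\ge C_0^{3/2}\kappa$, because $\kappa\le T$. For a large absolute $C_0$, these rounds therefore have $n_t\ge(c/2)t^{3/2}/\sqrt T$.

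The earlier rounds and the irregular rounds number at most $C\sqrt{T\kappa}$, and each costs at most $2B\sqrt L$. Summing (9) over the remaining rounds and using Cauchy–Schwarz,

$$R_T\le CB\sqrt{LT\kappa}+S\sqrt T+CST^{1/4}\sum_{t\le T}t^{-3/4}\le CB\sqrt{LT\kappa}+CS\sqrt T.$$

Finally, (4) gives $S^2\le2\beta^2(4L\gamma_T/\log L+1)\le Cc_T^2\nu^2L(\gamma_T+1)$. This proves (6). ∎

## 7. Conclusion

Once the network is replaced by kernel regression, the NeuralBO bound follows from the comparison (9) and a count of optimistic rounds. The independence assumption enters through one confidence estimate, so other noise models can be treated by replacing that estimate. Whether the same rate holds for NeuralBO under ordinary martingale noise is not settled here.

## References

[1] D. Phan-Trong, H. Tran-The, S. Gupta. NeuralBO: A black-box optimization algorithm using deep neural networks. *Neurocomputing*, 2023. arXiv:2303.01682.

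[2] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[3] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

[4] W. Zhang, D. Zhou, L. Li, Q. Gu. Neural Thompson sampling. *ICLR*, 2021.

[5] S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati, B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.

[6] M. Abeille, A. Lazaric. Linear Thompson sampling revisited. *Electronic Journal of Statistics*, 2017. arXiv:1611.06534.

[7] H. Wang, Y. Zheng, S. Wang, S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

[8] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[9] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

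[10] H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

[11] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

[12] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

[13] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.

[14] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

[15] J. Xu, H. Zhu. Overparametrized multi-layer neural networks: Uniform concentration of neural tangent kernel and convergence of stochastic gradient descent. *JMLR*, 2024.

[16] Y. Li, Z. Yu, G. Chen, Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. *JMLR*, 2024.

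[17] Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

[18] Y. Cho, L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[19] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proofs of the Network Lemmas

We use the following textbook facts [20].

- **Gaussian matrices.** A standard Gaussian $n\times n'$ matrix has norm at most $\sqrt n+\sqrt{n'}+u$, except with probability $2e^{-cu^2}$.
- **Bernstein and Hanson–Wright.** An average of $m$ i.i.d. variables with sub-exponential norm $O(1)$ is within $\omega\le1$ of its mean, except with probability $2e^{-m\omega^2/A}$. The same holds for $\xi^\top M\xi/m$ when $\xi\sim\mathcal N(0,I_m)$ and $\|M\|=O(1)$.
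- **Nets and sign patterns.** For $\varepsilon\le1$, the unit sphere of $\mathbb R^d$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$. Any $m$ linear forms on $\mathbb R^d$ have at most $(m+1)^d$ patterns of positivity (Sauer–Shelah).
- **Dudley's bound with Gaussian concentration.** If a set $\Psi$ of unit vectors has covering numbers $N(\varepsilon)$ and $\xi$ is standard Gaussian, then $\sup_{\psi\in\Psi}|\langle\psi,\xi\rangle|\le C\int_0^2\sqrt{\log N(\varepsilon)}\,d\varepsilon+u$, except with probability $2e^{-u^2/2}$.

### A.1 Proof of Lemma 1

By homogeneity it suffices to treat unit vectors. Put $\omega=m^{-2/5}$ and fix an $\omega$-net of the sphere. We make $O(m^{d+1})$ estimates at its points and pairs of points. Each fails with probability at most $Ae^{-m^{1/20}/A}$, and $\mathcal E$ is the event that none fails. The first estimates are $\|W_l\|\le4$ for all $l$.

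Let $\Lambda_l=\operatorname{diag}(\mathbf 1\{z_l>0\})$ and $G_l=\partial z_l/\partial\theta$, so that $G_L=\varphi^\top$. Let $E_l$ send a parameter increment $(V_1,\dots,V_L)$ to $V_lh_{l-1}$. Then

$$G_1=E_1,\qquad G_{l+1}=W_{l+1}\Lambda_lG_l+E_{l+1}.\tag{10}$$

Hence $\|h_l\|$ and $\|G_l\|$ are $O(1)$ whenever $\|\theta-\theta_0\|\le\omega$.

*The kernel at net points.* Fix net points $x,x'$, and mark quantities at $x'$ with primes. Let $l<L$ and condition on the earlier layers. The pairs $\sqrt{m/2}\,(z_{l,i},z'_{l,i})$ are then i.i.d. Gaussian, with covariance the Gram matrix of $h_{l-1},h'_{l-1}$.

The first formula in (1) is 1-Lipschitz in $\cos\vartheta_l$, and $\arccos$ is $\frac12$-Hölder. Bernstein's inequality and induction, applied also to the pairs $(x,x)$ and $(x',x')$, therefore give

$$\langle h_l,h_l'\rangle=\Sigma^{(l+1)}+O(\omega),\qquad\frac2m\operatorname{tr}(\Lambda_l\Lambda_l')=1-\frac{\vartheta_l}\pi+O(\sqrt\omega).\tag{11}$$

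Put $\Theta_l=G_lG_l'^\top$. The two summands in (10) act on different parameter blocks, so

$$\Theta_1=\langle x,x'\rangle I,\qquad\Theta_{l+1}=\langle h_l,h_l'\rangle I+W_{l+1}M_lW_{l+1}^\top,\qquad M_l=\Lambda_l\Theta_l\Lambda_l'.$$

We claim that every diagonal entry of $\Theta_l$ is $H^{(l)}+O(\sqrt\omega)$ for $l<L$. This is clear for $l=1$. If it holds for $l$, then (11) gives

$$\frac2m\operatorname{tr}M_l=(1-\vartheta_l/\pi)H^{(l)}+O(\sqrt\omega).$$

The matrix $M_l$ has norm $O(1)$ and is independent of $W_{l+1}$. Applying Hanson–Wright to each row of $W_{l+1}$ proves the claim for the next hidden layer. In the output layer the variance is $q/m$ instead of $2/m$, so the same step gives

$$\langle\varphi(x),\varphi(x')\rangle=\Sigma^{(L)}+\frac q2\Big(1-\frac{\vartheta_{L-1}}\pi\Big)H^{(L-1)}+O(\sqrt\omega)=k(x,x')+O(\sqrt\omega).\tag{12}$$

*Stability near a net point.* At $(x,\theta_0)$ and for $l<L$, consider the row vector $u_l=W_L\Lambda_{L-1}W_{L-1}\cdots\Lambda_{l+1}W_{l+1}$, with $u_{L-1}=W_L$. We need two more estimates.

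- Given the hidden layers, the entries of $u_l$ are centered Gaussians of variance $O(1/m)$. Thus $\|u_l\|_\infty\le m^{-19/40}$.
- Given the earlier layers, the entries of $z_l$ are i.i.d. centered Gaussians of variance at least $1/m$, by (11). By Bernstein's inequality, at most $2m^{3/4}$ of them have absolute value at most $m^{-3/4}$.

Now take any unit $\bar x$ and any $\theta$ with $\|\bar x-x\|\le\omega$ and $\|\theta-\theta_0\|\le\omega$. Mark quantities at $(\bar x,\theta)$ with bars. Since the ReLU is Lipschitz, $\|\bar z_l-z_l\|=O(\omega)$. So only $O(\omega^2m^{3/2})=O(m^{7/10})$ coordinates move by $m^{-3/4}$ or more. It follows that $\bar\Lambda_l-\Lambda_l$ has $O(m^{3/4})$ nonzero entries.

By (10), $\bar G_1-G_1=O(\omega)$ and

$$\bar G_{l+1}-G_{l+1}=W_{l+1}\Lambda_l(\bar G_l-G_l)+W_{l+1}(\bar\Lambda_l-\Lambda_l)\bar G_l+O(\omega).$$

Unrolling this recursion gives

$$\|\varphi(\bar x;\theta)-\varphi(x)\|\le\sum_{l<L}\|u_l(\bar\Lambda_l-\Lambda_l)\|\,\|\bar G_l\|+O(\omega)=O(m^{-19/40+3/8})=O(m^{-1/10}).$$

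Using this at both $\theta$ and $\theta_0$ proves the second inequality of the lemma. Combining it with (12) and (2) proves the first. ∎

### A.2 Proof of Lemma 2

Put $\rho=2\sqrt T\,Y$. For large $A_0$, condition (5) gives $\rho\le m^{1/10}$ and makes $T^3\delta$ smaller than any prescribed constant depending on $d,L$.

Let $\Phi$ have columns $\varphi(x_i)$ for $i<t$, and let $y=(y_i)_{i<t}$. The ridge solution $v^*=U^{-1}\Phi y$ satisfies $\|v^*\|\le\|y\|/(2\sqrt\lambda)\le\rho/4$.

*Gradient descent.* Use the coordinates $v=\sqrt m(\theta-\theta_0)$. For $\|v\|\le\rho$, integrating the gradient from $\theta_0$ to $\theta$ and applying Lemma 1 gives

$$|h(x;\theta)-\langle\varphi(x),v\rangle|\le\delta\rho.\tag{13}$$

The integration is valid because $(z_+)'=\mathbf 1\{z>0\}z'$ almost everywhere for any Lipschitz function $z$ of one variable.

A gradient step subtracts from $v$ the multiple $m\eta$ of

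$$\lambda v+\sum_{i<t}\big(h(x_i;\theta)-y_i\big)\varphi(x_i;\theta)=U(v-v^*)+O(T\delta\rho),$$

where the equality holds for $\|v\|\le\rho$ by (13) and Lemma 1. The eigenvalues of $U$ lie in $[\lambda,\lambda+T(L+\delta)]$, so $\|I-m\eta U\|\le1-m\eta\lambda$. Summing the errors as a geometric series, we find that as long as the previous iterates lie in the ball of radius $\rho$,

$$\|v_j-v^*\|\le(1-m\eta\lambda)^j\rho/4+O(T\delta\rho).$$

The right side is at most $\rho/2$, so by induction all iterates lie in that ball. The choice of $J$ gives $(1-m\eta\lambda)^J\le\lambda/(eT^3L\kappa)$. Using (13), $\|\varphi(x)\|\le\sqrt{2L}$ and $\kappa\ge0.01$, we obtain

$$|h(x;\theta_{t-1})-\langle\varphi(x),v^*\rangle|\le CY/\sqrt{LT}+O(T\delta\rho).$$

*Passing to the exact kernel.* Put $\hat K=\Phi^\top\Phi$, $\hat{\mathbf k}=\Phi^\top\varphi(x)$ and $\hat w=(\hat K+\lambda I)^{-1}\hat{\mathbf k}$. The identity $U^{-1}\Phi=\Phi(\hat K+\lambda I)^{-1}$ gives

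$$\langle\varphi(x),v^*\rangle=\hat w^\top y,\qquad\sigma_t(x)^2=\|\varphi(x)\|^2-\hat{\mathbf k}^\top\hat w.$$

By (3), $w=w_t(x)$ has norm at most $\sqrt L$. Lemma 1 then yields

$$\hat w-w=(\hat K+\lambda I)^{-1}\big[\hat{\mathbf k}-\mathbf k_t(x)-(\hat K-K_{t-1})w\big]=O(T\delta).$$

Hence $|\hat w^\top y-\mu_t(x)|=O(T\delta\rho)$ and $|\sigma_t(x)^2-s_t(x)^2|=O(T^{3/2}\delta)$. Since $T^3\delta$ is small, the terms $O(T\delta\rho)$ are at most $Y/\sqrt{LT}$, and the variance error is at most $1/T$. Both claims follow. ∎

### A.3 Proof of Lemma 3

Condition on $\mathcal F_{t-1}$. By homogeneity, it suffices to bound the covering numbers $N(\varepsilon)$ of $\Psi=\{\psi_t(x):\|x\|=1\}$.

*Large scales.* For unit $x$ we have $\|\varphi(x)\|^2\ge1/2$, and the eigenvalues of $U$ lie in $[1,CLT]$. So Lemma 1 and (2) give

$$\|\psi_t(x)-\psi_t(x')\|^2\le CLT\|\varphi(x)-\varphi(x')\|^2\le CL^3T\big(\|x-x'\|+\delta\big).$$

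Therefore $N(\varepsilon)\le(CL^3T/\varepsilon^2)^d$ for $\varepsilon_0\le\varepsilon\le2$, where $\varepsilon_0=C\sqrt{L^3T\delta}=O(m^{-1/30})$.

*Small scales.* Once $\Lambda_1,\dots,\Lambda_{l-1}$ are fixed, $z_l$ is linear in $x$. Layer by layer, the network therefore has at most $(m+1)^{dL}$ activation patterns. On each pattern, $\varphi$ is linear in $x$ by (10). Thus $\Psi$ lies in that many subspaces of dimension at most $d$, and $N(\varepsilon)\le(m+1)^{dL}(C/\varepsilon)^d$.

The interval $[0,\varepsilon_0]$ contributes $O(m^{-1/30}\sqrt{\log m})\le1$ to Dudley's integral. The rest contributes at most $C\sqrt{d\log(LT)}\le Cc_T\sqrt{\log L}$. Taking $u=\sqrt{2\log(2T)}$ completes the proof. ∎

## Appendix B. The Examples for Remark 2

These examples show that Theorem 1 cannot be extended in the two ways discussed in Remark 2. They are not used in its proof.

Take $d=L=2$, $B=1$, zero noise and exact maximization. Let $\mathcal D=\{x,x'\}$ consist of unit vectors at angle $\vartheta$. Then $\gamma_T=O(\log T)$ for either kernel, so for bounded $\kappa$ the right side of (6) is $O(\sqrt T\log T)$. Let $T$ be large.

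*Mismatched kernel.* Run the algorithm with $q=0$, $\alpha=1/2$ and $\vartheta=T^{-2/3}$. By (1),

$$k_0(x,x)-k_0(x,x')\asymp\vartheta^2,\qquad k_1(x,x)-k_1(x,x')\asymp\vartheta.$$

Let $f$ be $k_1(\cdot,x)-k_1(\cdot,x')$ scaled to unit $k_1$-norm. Then $f(x)=-f(x')=\Delta\asymp T^{-1/3}$.

The $k_0$ regression satisfies $|\mu_t(x)-\mu_t(x')|=O(T\vartheta^2\Delta)=O(\vartheta)$. The proof of Lemma 2 applies with $Y=\Delta$. So on $\mathcal E$, the conditional mean of $\widetilde f_t(x)-\widetilde f_t(x')$ is $O(\vartheta)$.

For $g=\varphi(x)-\varphi(x')$, Lemma 1 gives $\|g\|\asymp\vartheta$ and $\langle g,\varphi(x_i)\rangle=O(\vartheta^2)$. The conditional variance of the same difference is therefore

$$\nu^2\lambda\,g^\top U^{-1}g\ge\frac{\|g\|^4}{g^\top Ug}\ge\frac{c\vartheta^4}{\vartheta^2+T\vartheta^4}\ge c\vartheta^2.$$

Each round thus selects $x'$ with conditional probability at least $c$. By (7), $R_T\ge cT^{2/3}$ with probability at least $7/8$, contradicting (6).

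*The limit $\alpha\to1$.* Take $x'=-x$, a unit-norm $f$ with $f(x)=-f(x')>0$, and $\kappa=T^{-4}$. The formula then permits $J=0$, so the network is never trained. On $\mathcal E$, each round selects $x'$ with conditional probability $1/2$. For large $m$, the regret is at least $cT$ except with probability $2e^{-T/8}$. This exceptional probability is less than $1-\alpha$, again contradicting (6).
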